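# The Exact Pareto Frontier of Heterogeneous Analog-Digital Computing for Mixture-of-Experts Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Heterogeneous inference divides a Mixture-of-Experts (MoE) model between a digital accelerator and noisy analog in-memory computing (AIMC) hardware. Existing analyses evaluate particular placements and weight encodings, which leaves open how much better another design could be. We determine the optimum for Gaussian expert weights, independent token coordinates and an arbitrary fixed router. An expert given $R$ digital bits and analog signal-to-noise ratio $P$ per weight has optimal relative squared error $4^{-R}/(1+P)$ in the limit of long bit lines. The lower bound allows every encoder that does not observe the programming noise, every decoder, and every input driver that is additive over token coordinates. In particular, $K$ noisy cells per weight can store a matrix with error exponentially small in $K$, but can multiply by it only with error of order $1/K$. Error-correcting codes gain nothing over storing a quantization residual uncoded. The optimal allocation across experts has a closed form and makes no expert purely digital. A second lower bound covers arbitrary nonlinear and adaptive drivers.

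## 1. Introduction

Sparse MoE models activate few of their parameters for each token, but they must keep all of them available. AIMC avoids moving these parameters by multiplying inside the memory array. Its drawback is that every programmed cell carries noise. Since retraining a large model against this noise is expensive, Chowdhury et al. (2026) proposed keeping the most sensitive experts in digital and running the others in analog. For a simplified trained model, they proved a better noise-tolerance guarantee for this placement. Their stated goal is a Pareto-optimal heterogeneous deployment.

Pareto optimality requires a comparison with all deployments, and selecting experts is only one option. One can also slice weights across cells, rotate them, keep outliers or low-rank factors in digital, or add parity columns. Coding is especially tempting, because Shannon's theory says that storage error can decay exponentially in the number of cells per weight. If this gain carried over to computation, a few redundant cells would remove programming noise. This leads to the question:

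> *What is the smallest error that any deployment can reach with given digital and analog resources?*

Our contributions are as follows.

1. **The exact frontier.** In the model of Section 4.2, the asymptotically achievable expert errors are exactly those with $D_s\ge 4^{-R_s}/(1+P_s)$ for some division $(R_s,P_s)$ of the two budgets. The lower bound permits nonlinear codes spanning all experts and joint decoding of all bit lines. To our knowledge, it is the first matching converse for hybrid in-memory multiplication with unrestricted encoders and decoders.

2. **An exponential gap between storing and computing.** With $K$ bounded cells per weight and noise level $c$, the optimal error is $\Theta\big(4^{-R}/(1+K/c^2)\big)$. Arbitrary nonlinear, adaptive drivers also give at most polynomial decay, as long as the number of passes and of input conversions per token coordinate stays bounded.

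3. **The optimal allocation across experts.** Two thresholds divide the experts into dropped, purely analog and hybrid ones. Whenever both budgets are positive, computing any expert purely in digital is suboptimal.

### 1.1 Related Works

**Weight encodings for AIMC.** Le Gallo et al. (2022) computed the noise of place-value slicing. Within that family, equal copies minimize the noise and give the $1/K$ law. Aktukmak and Roberts (2026) add finite cell resolution and optimize the base. Xiao et al. (2022) argue that slicing has no fundamental accuracy advantage because cell errors add up along a bit line. Our theorem extends this observation to all weight encodings. The codes of Roth (2019; 2020) address a different problem, the correction of a limited number of output errors. Pedretti et al. (2021) measure the programming error and store it in further cells, which lies outside our model (Section 5).

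**Hybrid representations and bit allocation.** Quantizing a source and sending the residual uncoded is classical (Mittal and Phamdo, 2002). Some accelerators likewise process high-order bits digitally and low-order bits in analog (Chen et al., 2023). We claim no novelty for this architecture; our contribution is its optimality. For purely digital systems, Ordentlich and Polyanskiy (2024) determine rate-distortion limits of matrix multiplication, and Guo et al. (2026) allocate bits across experts by a rate-distortion criterion.

**Lower bounds with limited access.** Ramkumar et al. (2024), Li and Wootters (2025) and Balasubramanian et al. (2026) study inner products computed from a few stored symbols. Their bounds do not apply here, since one analog read combines many cells with real coefficients. Our use of a weak copy of the array is inspired by cell sampling (Panigrahy et al., 2010). We also use a normalization in the spirit of Forster (2002), the I-MMSE identity (Guo et al., 2005), and a single-crossing argument (Guo et al., 2011).

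## 2. Background

### 2.1 The Mixture-of-Experts Architecture

We study one linear projection, such as the up-projection, in each of the $k$ experts of a block. Expert $s$ has the matrix $\sigma_sW_s\in\mathbb R^{m\times d}$, where $\sigma_s>0$ is a known scale. For a token $x\in\mathbb R^d$, the router gives expert $s$ a weight $\pi_s(x)\in[0,1]$, for example its selection indicator or its squared gate. We write $p_s=\mathbb E\pi_s(x)$. Each product $W_sx$ feeds its own nonlinearity, so each must be estimated separately.

### 2.2 Analog In-Memory Computing

We measure cell values in units of the noise standard deviation. Programming $A\in\mathbb R^N$ then produces
$$Y=A+Z,\qquad Z\sim\mathcal N(0,I_N),$$
and the noise stays fixed afterwards. The cells are partitioned into *bit lines*. A *read* applies a voltage vector $v$ supported on one line and returns $\langle v,Y\rangle$.

In the noise model analyzed by Chowdhury et al. (2026), the standard deviation is $c$ times the largest magnitude on the line. With scale factors kept in digital, this means $|A_i|\le1/c$. Thus $K$ cells per weight supply a total squared amplitude of at most $K/c^2$ per weight.

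## 3. The Optimal Heterogeneous Computation of MoE

Let $R$ be the number of digital bits per weight and $P$ the total squared analog amplitude per weight. Define the *importance* of expert $s$ as $w_s=p_s\sigma_s^2$.

> **Step 1.** Set
> $$R_s=\tfrac12\log_2\max\Big\{1,\frac{w_s}{w_+}\Big\},\qquad 1+P_s=\sqrt{\frac{\min\{\max\{w_s,w_-\},w_+\}}{w_-}},\tag{1}$$
> with thresholds $0<w_-<w_+$ chosen so that the $R_s$ average to $R$ and the $P_s$ average to $P$.
>
> **Step 2.** Quantize $W_s$ to $\hat W_s$ with $R_s$ bits per weight, and keep $\hat W_s$ in digital. Let $\gamma_s$ be the mean squared quantization error per weight.
>
> **Step 3.** Program $A_s=\sqrt{P_s/\gamma_s}\,(W_s-\hat W_s)$. For a token $x$, output
> $$\hat u_s=\hat W_sx+\frac{\sqrt{\gamma_sP_s}}{1+P_s}\,Y_sx.\tag{2}$$

**Rationale behind splitting an expert.** Programming noise is proportional to the range that the cells must cover. Each digital bit halves that range, so the digital and analog gains multiply. Placing an expert on only one device gives up this product.

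## 4. Theoretical Support of Optimality

### 4.1 Key Theoretical Insights

**1. A small change of the token reveals only a weak copy of the array.** Suppose all but a random $\theta$ fraction of the token coordinates are known in advance. The voltage vectors are then known up to a squared angle of about $\theta$. The reads can therefore be simulated from a few measurements made in advance, together with a copy of the array at $\theta$ times its signal-to-noise ratio.

**2. Coding does not help at low signal-to-noise ratio.** Under any encoding, the weak copy carries at most about $\theta P/2$ nats per weight. With no digital budget, a decoder with error $D$ would extract about $\theta(1/D-1)/2$ nats per weight from it. This forces $1/D\le1+P$. Digital bits improve the bound by at most the factor $4^R$.

### 4.2 Analytical Setup

Norms are Euclidean or Frobenius. Logarithms are natural unless a base is shown.

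**Weights and tokens.** The entries of $W_1,\dots,W_k$ are independent $\mathcal N(0,1)$ variables. The token has i.i.d. coordinates and is independent of the weights and the hardware. We fix a feature map $\varphi:\mathbb R\to\mathbb R^n$ whose first coordinate is the identity and which satisfies
$$\mathbb E\varphi(x_j)=0,\qquad \mathbb E\varphi(x_j)\varphi(x_j)^\top=I,\qquad \|\varphi(x_j)\|^2\le B.$$
If $x_j$ takes finitely many values, $\varphi$ can be chosen so that every function of $x_j$ is affine in $\varphi(x_j)$. The routing functions are arbitrary fixed measurable functions with $p_s\ge p>0$.

**Deployments.** An $(R,P)$-deployment has three parts.

- The *encoder* is any map, possibly randomized, from $(W_1,\dots,W_k)$ to a discrete message $M$ and an array $A\in\mathbb R^N$. It does not observe $Z$. The number of cells $N$ is unrestricted, and
$$H(M)\le Rkmd\log2,\qquad \mathbb E\|A\|^2\le Pkmd .$$
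- The *driver* for expert $s$ makes $r$ reads $V^\top Y$, with $V\in\mathbb R^{N\times r}$ and at most $q$ reads per line. It is *additive*: $V=V_0+\sum_{j=1}^dX_j$, where $V_0$ does not depend on $x$ and $X_j$ is linear in $\varphi(x_j)$. All coefficients may depend on $M$ and $s$.
- The *decoder* is any function $\hat u_s(M,x,V^\top Y)\in\mathbb R^m$.

Additive drivers include all linear preprocessing, such as scaling, rotation, tiling and duplication. They also include bit-serial inputs, residue inputs and lookup tables on single coordinates. The reads have infinite precision, so the lower bound holds with any analog-to-digital converter.

**Error and read load.** We define
$$D_s=\frac{\mathbb E\big[\pi_s(x)\|W_sx-\hat u_s\|^2\big]}{p_s\,md},\qquad \delta=\frac{r\,(q+\log(md))}{md}.$$
Reading $Kmd$ cells $q$ times on lines of length $\ell$ gives $\delta=Kq(q+\log(md))/\ell$. Small $\delta$ thus expresses the premise of AIMC, that one conversion serves many multiplications.

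### 4.3 Theoretical Guarantees

Let $S\subseteq[d]$ contain each index with probability $\theta$, independently of the other indices and of everything else. Write $x_S$ for $x$ with the coordinates outside $S$ set to zero. Below, $c_0$ and $C_0$ denote positive absolute constants.

**Lemma 4.1.** *Fix an expert, $\theta\in(0,1/2]$ and $\nu>0$, and suppose $\delta\le1$. There are a subspace $\mathcal H\subseteq\mathbb R^N$ determined by $(M,S,x_{S^c})$ and an event $\mathcal G$ determined by $(M,S,x)$ such that*
$$\dim\mathcal H\le C_0B\delta\,md/\theta^3,\qquad \mathbb P(\mathcal G)\ge1-1/d,$$
*and the following holds. Let $\Pi$ be the orthogonal projection onto $\mathcal H$, let $Z',Z''$ be fresh standard Gaussian vectors, and put*
$$Y'=\sqrt\lambda\,A+Z',\quad Y''=\Pi(\sqrt L\,A+Z''),\quad \lambda=\theta(1+\theta)^2,\quad L=\frac{1+\theta}{\theta}.$$
*On $\mathcal G$, one can compute from $(M,S,x,Y',Y'')$ and fresh randomness a vector whose law, given the weights and $(M,A,S,x)$, is $\mathcal N(V^\top A,\,V^\top V+\nu I)$.*

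Up to the arbitrarily small $\nu$, this is the law of the true reads. The lemma leads to our main result.

**Theorem 4.2.** *(i) For every $(R,P)$-deployment there are $R_s,P_s\ge0$ with $\sum_sR_s\le kR$ and $\sum_sP_s\le kP$ such that, for every $s$,*
$$D_s\ \ge\ \frac{4^{-R_s}}{1+P_s}-C\Big(\delta+\frac1d\Big)^{1/12}.$$
*The constant $C$ depends only on $k,R,P,B,p$.*

*(ii) For any fixed $R_s,P_s\ge0$ within these budgets, Steps 2 and 3 give an $(R,P)$-deployment with $D_s\le4^{-R_s}/(1+P_s)+o(1)$ as $d\to\infty$. On lines of length $\ell\le d$, it uses one cell per weight, $q=1$ and $r=m\lceil d/\ell\rceil$.*

The two parts match whenever $\ell/\log(md)\to\infty$. Minimizing the total routed error, which is proportional to $\sum_sw_sD_s$, then becomes a finite-dimensional problem.

**Corollary 4.3.** *Let $R,P>0$. Every allocation that minimizes $\sum_sw_s4^{-R_s}/(1+P_s)$ within the budgets has the form (1). In particular, $R_s>0$ implies $P_s>0$.*

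The next corollary returns to bounded cells. A *single matrix* means $k=1$ and $\pi_1\equiv1$.

**Corollary 4.4.** *Fix $R>0$, $c>0$ and an integer $K\ge2$. Deploy a single matrix with $R$ digital bits and $K$ cells per weight, where $|A_i|\le1/c$. As $d\to\infty$, every deployment with $\delta\to0$ has*
$$D\ge\frac{4^{-R}}{1+K/c^2}-o(1).$$
*This value is attained within an absolute constant factor with $q=1$ and $r\le Km\lceil d/\ell\rceil$.*

Finally, we remove additivity. Arrange the cells in rectangular tiles $A_b\in\mathbb R^{m_b\times\ell_b}$. A *pass* on tile $b$ applies a vector $v\in\mathbb R^{\ell_b}$ and returns $Y_bv$. It costs $\ell_b$ input conversions and $m_b$ reads. The sequence of tiles is fixed, but each $v$ may be any measurable function of $x$, $M$ and all earlier reads.

**Theorem 4.5.** *Deploy a single matrix with budgets $(R,P)$ and such a driver. Suppose it makes at most $q$ passes per tile, $\kappa d$ input conversions and $\rho md$ reads. If the token coordinates have entropy power $\mathsf N=e^{2h(x_1)}/(2\pi e)>0$, then*
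$$D\ \ge\ \mathsf N\,4^{-R}\,\Big[25\Big(1+\frac{2qP}{\kappa}\Big)\Big]^{-\kappa}\Big(1+\frac{2qP}{\rho}\Big)^{-\rho}.$$

The last factor tends to $1$ as $\rho\to0$. For $\kappa=q=1$ and $\rho\to0$, the bound therefore matches Theorem 4.2 up to a constant factor, with no restriction on the driver. For bounded $\kappa$, $q$ and $\rho$, it excludes exponential decay in $P$.

## 5. Consequences and Limitations

**Cost of whole-expert placement.** Suppose the experts are equally important, and a fraction $\Gamma$ of them is kept in digital at $b$ bits per weight. Even if the remaining experts receive the entire analog budget, this allocation has average error at least $(1-\Gamma)^2/(1+P)$. The same resources can achieve $4^{-b\Gamma}/(1+P)$. The table gives the resulting lower bound on the ratio of the two errors, for the two fractions tested by Chowdhury et al. (2026).

| Digital experts | $b=4$ | $b=8$ | $b=16$ |
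|---|---|---|---|
| 12.5% | 1.53 | 3.06 | 12.25 |
| 25% | 2.25 | 9 | 144 |

**Two assumptions that cannot be dropped.** Suppose each weight has $K$ cells. If every cell may be read separately, Shannon's source and channel coding theorems give error $4^{-R}(1+P/K)^{-K}$. If instead the encoder observes the noise, the same error is achievable with few reads. It applies Step 3 $K$ times with budget $P/K$, each time to the remaining error matrix, as in Schalkwijk and Kailath (1966) and Pedretti et al. (2021). Either relaxation thus restores exponential decay in $K$ when $P/K$ is fixed.

**Limitations.** The results concern the squared error of projections under Gaussian weights and independent token coordinates. They do not bound the task accuracy of a given trained model. The budget $R$ counts bits and does not count arithmetic. The remainder in Theorem 4.2 is not optimized and gives no numerical guarantee at current tile sizes. We have not determined the frontier for non-additive drivers: Theorem 4.5 weakens as $\kappa$ grows.

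## 6. Conclusion

We determined the trade-off between digital bits, analog signal-to-noise ratio and error for the projections of an MoE block. Each digital bit divides the error by four, while the analog budget divides it by $1+P$. With additive drivers, few reads and no read-back, no encoding does better. The main open question is whether the same formula holds for all nonlinear drivers.

## Impact Statement

This work is theoretical. It may help designers of low-energy inference hardware decide where redundancy is useful.

## Appendix A. Preliminaries

Constants may change from line to line, and $C$ depends only on $k,R,P,B,p$. We use five standard facts.

**(F1) Gaussian channels.** Let $U\in\mathbb R^n$, and let $Z$ be standard Gaussian and independent of $(U,\mathcal O)$. Then
$$I(U;U+Z\mid\mathcal O)\le\frac n2\log\Big(1+\frac{\mathbb E\|U\|^2}n\Big)\le\frac12\min\Big\{\mathbb E\|U\|^2,\sqrt{n\,\mathbb E\|U\|^2}\Big\}.$$
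The same holds in a subspace of dimension at most $n$ that is determined by $\mathcal O$.

**(F2) I-MMSE** (Guo et al., 2005). Let $W^t=\sqrt t\,W+G$, where $G$ is a fresh standard Gaussian matrix. Write $e(t\mid\mathcal O)=\mathbb E\|W-\mathbb E[W\mid\mathcal O,W^t]\|^2$. Then $2I(W;W^\tau\mid\mathcal O)=\int_0^\tau e(t\mid\mathcal O)\,dt$. Subtracting two such identities gives
$$\int_0^\tau\big[e(t\mid\mathcal O)-e(t\mid\mathcal O,\mathcal T)\big]dt=2I(\mathcal T;W^\tau\mid\mathcal O)\le2I(\mathcal T;W\mid\mathcal O).$$

**(F3) Quadratic forms.** Let $0\preceq\Sigma\preceq mI_d$ be deterministic. Since $\mathbb Ex_j^4\le B$, we have $\operatorname{Var}(x^\top\Sigma x)\le2B\|\Sigma\|^2\le2Bm^2d$. Hence
$$\big|\mathbb E[\pi_s(x)\,x^\top\Sigma x]-p_s\operatorname{tr}\Sigma\big|\le m\sqrt{2Bd}.$$

**(F4) Convex concentration** (Talagrand, 1995; see Meckes, 2004, for vector coordinates). Let $F\ge0$ be a convex, $\sqrt\varepsilon$-Lipschitz function of independent random vectors of norm at most $\sqrt B$. Then
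$$\mathbb P\big(|F-(\mathbb EF^2)^{1/2}|>u\big)\le C_0e^{-c_0u^2/(B\varepsilon)}.$$

**(F5) Nets.** The unit sphere of $\mathbb R^n$ has an $\eta$-net of size at most $(1+2/\eta)^n$. The operator norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on a $1/4$-net.

## Appendix B. Proof of Lemma 4.1

Condition on $M$. We construct $\mathcal H$ so that the event
$$\mathcal G=\big\{V^\top(I-\Pi)V\preceq\theta(1+\theta)(V^\top V+\nu I)\big\}\tag{3}$$
has probability at least $1-1/d$. Distinct lines have disjoint supports, so we construct $\mathcal H$ line by line and take the direct sum.

Fix a line with $q_0\le q$ reads, and restrict $V$ to its cells and reads. Replace each $X_j$ by its projection onto $\operatorname{range}(V_0)^\perp$. Put $X=\sum_jX_j$ and $X_S=\sum_{j\in S}X_j$. The $X_j$ are independent and centered, and $X^\top X\preceq V^\top V$.

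**Removing the heavy directions.** For $\varepsilon\in(0,1]$, maximize
$$\varepsilon\log\det Q-\log\det\Omega,\qquad \Omega=\mathbb E[X^\top QX]+\nu I,$$
over $0\prec Q\preceq I$. The maximum is attained, because $\Omega\succeq\nu I$ makes the objective tend to $-\infty$ as $Q$ becomes singular.

Let $\Lambda=\varepsilon Q^{-1}-\mathbb E[X\Omega^{-1}X^\top]$ be the gradient at a maximizer. Every direction $-vv^\top$ is feasible, so $\Lambda\succeq0$. The direction $I-Q$ is feasible, so $\operatorname{tr}\Lambda(I-Q)\le0$. Both matrices are positive semidefinite, hence $\Lambda(I-Q)=0$ and $Q^{1/2}\Lambda Q^{1/2}=\Lambda$.

Put $T=Q^{1/2}X\Omega^{-1/2}$ and $T_S=Q^{1/2}X_S\Omega^{-1/2}$. Then
$$\mathbb E\,TT^\top=\varepsilon I-\Lambda\preceq\varepsilon I,\qquad \mathbb E\,T^\top T=I-\nu\Omega^{-1}\preceq I.\tag{4}$$
The first matrix equals $\varepsilon I$ on $\operatorname{range}(I-Q)$ and has trace at most $q_0$. Thus $\operatorname{rank}(I-Q)\le q_0/\varepsilon$. Define
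$$\mathcal H=\operatorname{range}(V_0)+\operatorname{range}(X_{S^c})+\operatorname{range}(I-Q),$$
which has dimension at most $3q_0/\varepsilon$. We have $(I-\Pi)V=(I-\Pi)X_S$. Also $I-\Pi\preceq Q$, because $\mathcal H^\perp\subseteq\ker(I-Q)$. Therefore
$$V^\top(I-\Pi)V\preceq X_S^\top QX_S.\tag{5}$$

**Concentration.** Fix a unit vector $e\in\mathbb R^{q_0}$ and write $Te=\sum_jU_j\varphi(x_j)$ with deterministic matrices $U_j$. By (4),
$$\sum_jU_jU_j^\top=\mathbb E\,Tee^\top T^\top\preceq\varepsilon I.$$
So $(\zeta_j)_j\mapsto\|\sum_jU_j\zeta_j\|$ is convex and $\sqrt\varepsilon$-Lipschitz.

Apply (F4) with $u=\theta^{3/2}/30$, once to $\zeta_j=\varphi(x_j)$ and once to $\zeta_j=1_{j\in S}\varphi(x_j)$. Note that $\mathbb E\|T_Se\|^2=\theta\,\mathbb E\|Te\|^2\le\theta$. Except with probability $C_0e^{-c_0\theta^3/(B\varepsilon)}$, we get
$$\big|\|Te\|^2-\mathbb E\|Te\|^2\big|\le\theta/10,\qquad \big|\|T_Se\|^2-\mathbb E\|T_Se\|^2\big|\le\theta^2/10.$$

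Take $\varepsilon$ to be a small absolute multiple of $\theta^3/[B(q+\log(md))]$. There are at most $r\le md$ lines, each with a net of at most $9^q$ points. By a union bound and (F5), with probability at least $1-1/d$ every line satisfies
$$X_S^\top QX_S\preceq\theta(1+\theta/5)\,\Omega,\qquad X^\top QX+\nu I\succeq(1-\theta/5)\,\Omega.$$
Combining these with (5) and $X^\top QX\preceq V^\top V$ gives (3). The total dimension is at most $3r/\varepsilon\le C_0B\delta md/\theta^3$.

**Simulation.** The vector $V^\top(I-\Pi)Y'/\sqrt\lambda+V^\top Y''/\sqrt L$ equals $V^\top A$ plus centered Gaussian noise. On $\mathcal G$, its noise covariance is
$$\frac{V^\top(I-\Pi)V}{\lambda}+\frac{V^\top\Pi V}{L}\preceq\Big(\frac1{1+\theta}+\frac\theta{1+\theta}\Big)(V^\top V+\nu I)=V^\top V+\nu I.$$
Adding fresh Gaussian noise with the missing covariance completes the proof. ∎

## Appendix C. Proof of Theorem 4.2

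Put $\theta=(\delta+1/d)^{1/12}$. We may assume $\theta\le1/2$, since otherwise part (i) is trivial.

Add independent $\mathcal N(0,\nu I)$ noise to the reads. It suffices to prove a bound for these noisier reads that is uniform in $\nu>0$. Indeed, any decoder with finite error can be approximated, in the $\pi_s$-weighted $L^2$ norm, by bounded continuous decoders. For those, the error converges as $\nu\to0$ by dominated convergence.

**Dividing the budgets.** Let $\mathcal C_s=(M,W_1,\dots,W_{s-1})$ and define
$$R_s=\frac{I(W_s;\mathcal C_s)}{md\log2},\qquad P_s=\frac{2I(W_s;Y'\mid\mathcal C_s)}{\lambda\,md}.$$
These numbers depend neither on $\nu$ nor on the decoder. Independence of the experts and the chain rule give $\sum_sI(W_s;\mathcal C_s)\le H(M)$. The chain rule and (F1) give
$$\sum_sI(W_s;Y'\mid\mathcal C_s)\le I(A;Y'\mid M)\le\lambda\,\mathbb E\|A\|^2/2.$$
Hence $\sum_sR_s\le kR$ and $\sum_sP_s\le kP$.

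Fix $s$, drop it from $W_s,\pi_s,\hat u_s,D_s$, and put $g=4^{R_s}$. For $t\ge0$, consider the nested observations
$$\mathcal O_0=(\mathcal C_s,W^t),\qquad\mathcal O_1=(\mathcal O_0,Y'),\qquad\mathcal O_2=(\mathcal O_1,S,x_{S^c},Y'').$$
Let $\Delta_i=W-\mathbb E[W\mid\mathcal O_i]$ and $f_i(t)=\mathbb E\|\Delta_i\|^2/(md)$. Then $f_2\le f_1\le f_0\le1/(1+t)$. Also $f_0>0$, because $I(W;\mathcal O_0)<\infty$. By (F2),
$$\int_0^\infty\Big(\frac1{1+t}-f_0\Big)dt\le\log g,\quad \int_0^\infty(f_0-f_1)\,dt\le\lambda P_s,\quad \int_0^\infty(f_1-f_2)\,dt\le\frac{C\sqrt\delta}{\theta^2}.\tag{6}$$
For the last bound, $(S,x_{S^c})$ is independent of $(W,\mathcal C_s,Y')$. Given these variables and $(\mathcal C_s,Y')$, (F1) bounds the information in $Y''$ by $\frac12(C_0B\delta md\,\theta^{-3}\cdot LPkmd)^{1/2}$, and $L\le2/\theta$.

For $a\ge1$ and $f>0$, define
$$\Psi_t(f)=\Big(\theta(a+t)+\frac{1-\theta}{f}\Big)^{-1}.$$
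The next lemma shows that an accurate decoder makes the weak copy $Y'$ informative about $W$.

**Lemma C.1.** *If $1\le a\le1/D$, then for every $t\ge0$,*
$$f_1\le\Psi_t(f_0)+\frac{f_1-f_2}{p\theta}+\frac C{\theta\sqrt d}.$$

*Proof.* We construct an estimator and bound its error in two ways.

*Upper bound.* Let $\tilde u=(a\hat u+\sqrt t\,W^tx)/(a+t)$, so that
$$Wx-\tilde u=\frac{a(Wx-\hat u)-\sqrt t\,Gx}{a+t}.$$
The matrix $G$ is independent of $(W,x,\hat u)$. Using $aD\le1$ and (F3),
$$\mathbb E\big[\pi\|Wx-\tilde u\|^2\big]\le\frac{p_smd}{a+t}+Cm\sqrt d.$$

Let $y=x_S-\theta x$. Then $\mathbb E[y\mid x]=0$ and $\mathbb E[yy^\top\mid x]=\theta(1-\theta)\operatorname{diag}(x_j^2)$. The matrix $\Delta_0$ is independent of $(x,S)$, and $\mathbb E\Delta_0^\top\Delta_0\preceq mI$. Applying (F3) to the diagonal part of this expectation gives
$$\mathbb E\big[\pi\|\Delta_0y\|^2\big]\le\theta(1-\theta)p_smd\,f_0+Cm\sqrt d.$$

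Write $\Psi=\Psi_t(f_0)$, $\alpha=\theta(a+t)\Psi$ and $\beta=\Psi/f_0$. Then $\alpha+(1-\theta)\beta=1$, so $\alpha\le1$ and $\beta\le2$. The vector $z=\alpha x+\beta y$ satisfies
$$z=x_S+(\alpha-\theta\beta)x_{S^c},\qquad|\alpha-\theta\beta|\le1.$$
Estimate $Wz$ by $F=\alpha\tilde u+\beta\,\mathbb E[W\mid\mathcal O_0]\,y$. The error is $\alpha(Wx-\tilde u)+\beta\Delta_0y$. Only $y$ depends on $S$, so the cross term vanishes on averaging over $S$. Since $\alpha^2/(a+t)+\beta^2\theta(1-\theta)f_0=\theta\Psi$, we obtain
$$\mathbb E\big[\pi\|Wz-F\|^2\big]\le p_smd\,\theta\Psi+Cm\sqrt d.\tag{7}$$

*Lower bound.* On $\mathcal G$, replace the reads by the simulated reads of Lemma 4.1. This preserves their joint law with $(W,\mathcal O_0,x,S)$, and it makes $F$ a function of $(\mathcal O_2,x)$ and fresh randomness. Given $\mathcal O_2$, the coordinates $x_S$ are independent of $W$, so $\mathbb E[Wz\mid\mathcal O_2,x]=\mathbb E[W\mid\mathcal O_2]z$. The weight $\pi1_{\mathcal G}$ is determined by $(\mathcal O_2,x)$. Optimality of the conditional mean now gives
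$$\mathbb E\big[\pi\|Wz-F\|^2\big]\ge\mathbb E\big[\pi1_{\mathcal G}\|\Delta_2z\|^2\big]\ge\mathbb E\big[\pi\|\Delta_2z\|^2\big]-Cm\sqrt d.\tag{8}$$
The second step uses Cauchy–Schwarz, $\mathbb P(\mathcal G^c)\le1/d$, and $\mathbb E\|\Delta_2z\|^4\le16\,\mathbb E\|Wz\|^4\le Cm^2d^2$.

Let $\Sigma_1=\mathbb E\Delta_1^\top\Delta_1$ and $\Sigma_2=\mathbb E[\Delta_2^\top\Delta_2\mid S,x]$. The matrix $\Sigma_2$ depends only on $(S,x_{S^c})$. Since $\mathcal O_2$ refines $\mathcal O_1$ and $\Delta_1$ is independent of $(S,x)$, we have $0\preceq\Sigma_2\preceq\Sigma_1\preceq mI$. Moreover,
$$z^\top\Sigma_2z\ge x_S^\top\Sigma_2x_S+2x_S^\top\Sigma_2z_{S^c}.$$
Given $(S,x_{S^c})$, the right side has mean $\sum_{j\in S}(\Sigma_2)_{jj}$ and variance at most $Cm^2d$. Therefore
$$\begin{aligned}\mathbb E\big[\pi\|\Delta_2z\|^2\big]&\ge\mathbb E\Big[\pi\sum_{j\in S}(\Sigma_1)_{jj}\Big]-\mathbb E\operatorname{tr}(\Sigma_1-\Sigma_2)-Cm\sqrt d\\&=md\,\big[p_s\theta f_1-(f_1-f_2)\big]-Cm\sqrt d.\end{aligned}$$
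Combine this with (7) and (8), and divide by $p_s\theta md$. ∎

The conditional law of $W$ given the digital message need not be Gaussian. The next lemma shows that the Gaussian error curve is nevertheless the extreme case.

**Lemma C.2.** *If $a\ge g$, then for every $\tau>0$,*
$$\int_0^\tau\big[f_0-\Psi_t(f_0)\big]dt\ge\log\Big(1+\theta\Big(\frac ag-1\Big)\Big)-\frac{\theta a}\tau.$$

*Proof.* Observing $W^{t+u}$ is equivalent to observing $W^t$ and a second view $\sqrt u\,W+G'$ with fresh noise. Average the estimate $\mathbb E[W\mid\mathcal O_0]$ and the estimate $W+G'/\sqrt u$ with weights proportional to $1/f_0(t)$ and $u$. Their errors are uncorrelated, so $1/f_0(t+u)\ge1/f_0(t)+u$. Thus $1/f_0(t)-t$ is nondecreasing.

Let $f_*(t)=1/(g+t)$. It follows that $f_0-f_*$ changes sign at most once, from positive to negative. By (6), its integral over $[0,\infty)$ is nonnegative. Hence $J(t)=\int_0^t(f_0-f_*)\ge0$ for every $t$.

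Put $g'=(1-\theta)g+\theta a\ge g$. The function $f\mapsto f-\Psi_t(f)$ is convex. At $f_*(t)$, its value is $1/(g+t)-1/(g'+t)$ and its derivative is
$$\omega(t)=1-(1-\theta)\Big(\frac{g+t}{g'+t}\Big)^2,$$
which is positive and nonincreasing in $t$. Integration by parts gives
$$\int_0^\tau\omega\,(f_0-f_*)\,dt=\omega(\tau)J(\tau)-\int_0^\tau\omega'J\,dt\ge0.$$
By the tangent-line inequality, the integral in the lemma is therefore at least
$$\int_0^\tau\Big(\frac1{g+t}-\frac1{g'+t}\Big)dt=\log\frac{g'}g-\log\frac{g'+\tau}{g+\tau}\ge\log\frac{g'}g-\frac{\theta a}\tau.\qquad∎$$

**Proof of part (i).** If $D>1/g$, there is nothing to prove. Otherwise set $a=\min\{1/D,\ g(2+P_s)\}$ and $u=a/g-1$. Then $0\le u\le1+P_s$ and $1\le a\le C$. Integrating Lemma C.1 and using Lemma C.2 and (6),
$$\log(1+\theta u)\le\lambda P_s+\frac{\theta a}\tau+\frac{C\sqrt\delta}{\theta^3}+\frac{C\tau}{\theta\sqrt d}.$$

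Take $\tau=d^{1/4}$. Since $\sqrt\delta\le\theta^6$ and $d^{-1/4}\le\theta^3$, the right side is at most $\theta P_s+C\theta^2$. The left side is at least $\theta u-\theta^2u^2/2$. Hence $u\le P_s+C\theta$.

If $C\theta\ge1$, the claim is trivial. Otherwise $u<1+P_s$, which forces $a=1/D$. Thus
$$D\ge\frac1{g(1+P_s+C\theta)}\ge\frac{4^{-R_s}}{1+P_s}-C\theta.\qquad∎$$

**Proof of part (ii).** Shannon's rate-distortion theorem gives a message $M_s$, a function of $W_s$ with at most $2^{R_smd}$ values, such that $\hat W_s=\mathbb E[W_s\mid M_s]$ has $\gamma_s=4^{-R_s}+o(1)$. Step 3 uses $\mathbb E\|A_s\|^2=P_smd$. The error of (2) is $E_sx$, where
$$E_s=\frac{(W_s-\hat W_s)-\sqrt{\gamma_sP_s}\,Z_s}{1+P_s}.$$
The matrix $\mathbb E[E_s^\top E_s]$ is at most $mI$ and has trace $\gamma_smd/(1+P_s)$. Fact (F3) completes the proof. ∎

## Appendix D. Proofs of Corollaries 4.3 and 4.4

**Proof of Corollary 4.3.** A minimizer exists and exhausts both budgets. At a minimizer, put
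$$e_s=\frac{w_s4^{-R_s}}{1+P_s},\qquad u=\max_se_s,\qquad v=\max_s\frac{e_s}{1+P_s}.$$
Moving resources between experts cannot lower the objective. So $R_s>0$ implies $e_s=u$, and $P_s>0$ implies $e_s/(1+P_s)=v$. Some $P_s$ is positive, hence $u>v$. There are three cases.

- If $R_s>0$, then $e_s=u>v$ forces $P_s>0$. Thus $1+P_s=u/v$ and $4^{R_s}=w_sv/u^2>1$.
- If $R_s=0<P_s$, then $1+P_s=\sqrt{w_s/v}$ and $e_s=\sqrt{w_sv}\le u$. Thus $v<w_s\le u^2/v$.
- If $R_s=P_s=0$, then $w_s\le v$.

This is (1) with $w_-=v$ and $w_+=u^2/v$. ∎

**Proof of Corollary 4.4.** The lower bound is Theorem 4.2(i) with $P=K/c^2$.

For the upper bound we use Kashin's representation (see Lyubarskii and Vershynin, 2010). There is a matrix $\Phi\in\mathbb R^{2d\times d}$ with $\Phi^\top\Phi=I$ such that every $u\in\mathbb R^d$ equals $\Phi^\top\xi$ for some $\xi$ with $\|\xi\|_\infty\le C_0\|u\|/\sqrt d$.

Quantize $W$ at rate $R-d^{-1/2}$, with error $\gamma=4^{-R}+o(1)$. Write row $i$ of the residual as $\Delta_i=\Phi^\top\xi_i$, and put $n_i=1+\lfloor\|\Delta_i\|/\sqrt{\gamma d}\rfloor$. Then $\frac1m\sum_i\mathbb En_i^2\le4$. These integers therefore have total entropy $O(m)$ and fit in the remaining digital budget for large $d$.

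Program $\lfloor K/2\rfloor\ge K/3$ copies of $\xi_i/(cC_0n_i\sqrt\gamma)$, whose entries are at most $1/c$ in magnitude. Drive them with $\Phi x$, then average and rescale the outputs. This gives $\langle\Delta_i,x\rangle$ plus centered noise of variance at most $3C_0^2n_i^2\gamma c^2\|x\|^2/K$. Hence $D\le12C_0^2\gamma c^2/K$.

Ignoring the array gives $D=\gamma$. The better of the two options has error at most $(1+12C_0^2)\gamma/(1+K/c^2)$. ∎

## Appendix E. Proof of Theorem 4.5

By Gram–Schmidt, we may assume that the successive inputs to each tile are orthonormal. An input in the span of earlier ones is replaced by any new orthonormal vector, and passes after the $\ell_b$-th on tile $b$ are deleted. The original outputs can be recovered from the new ones. Each pass then returns $A_bv$ plus fresh standard Gaussian noise.

**A two-party simulation.** Fix $\beta\in(0,1]$. The weight holder publishes $M$ and $q$ copies $Y^{(i)}=\sqrt{2\beta}\,A+Z^{(i)}$, with independent standard Gaussian noises. The $i$-th pass on tile $b$, with input $v$, is simulated as follows.

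1. The token holder publishes the point $\hat v$ nearest to $v$ in a $\sqrt\beta$-net of the unit sphere. By (F5), the net has at most $(3/\sqrt\beta)^{\ell_b}$ points.
2. The weight holder publishes $A_b\hat v+\mathcal N(0,I/2)$.
3. The token holder privately adds $Y^{(i)}_b(v-\hat v)/\sqrt{2\beta}$ to this reply.

The block $Z_b^{(i)}$ has not been used before. The result is therefore $A_bv$ plus fresh Gaussian noise of variance $\frac12+\|v-\hat v\|^2/(2\beta)\le1$ per coordinate. The token holder adds private noise to raise this variance to $1$. The simulated outputs then have the correct joint law with $(W,M,x)$.

**Information in the transcript.** Let $\mathcal T$ be everything published. Each message depends only on the earlier transcript and its sender's private variables. By induction, the two parties' private variables are independent given every prefix of $\mathcal T$. Each message therefore carries information only about its sender's variables. Consequently,
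$$I(x;\mathcal T)\le\kappa d\log(3/\sqrt\beta).$$

The signals $A_b\hat v$ have total expected squared norm at most $q\,\mathbb E\|A\|^2$ and total dimension at most $\rho md$. By the chain rule, (F1) and concavity of the logarithm,
$$\frac{I(W;\mathcal T)}{md}\le R\log2+q\beta P+\frac\rho2\log\Big(1+\frac{2qP}\rho\Big).$$

**The error.** Put $\Delta=W-\mathbb E[W\mid\mathcal T]$, $\Sigma=\frac1m\mathbb E[\Delta^\top\Delta\mid\mathcal T]$ and $\Xi=\mathbb E[xx^\top\mid\mathcal T]$. Conditional independence, the arithmetic-geometric mean inequality and Jensen's inequality give
$$D\ge\frac1d\,\mathbb E\operatorname{tr}(\Sigma\Xi)\ge\exp\Big(\frac{\mathbb E\log\det\Sigma+\mathbb E\log\det\Xi}d\Big).$$
Gaussian laws maximize entropy, and $\log\det$ is concave. Hence
$$h(W\mid\mathcal T)\le\frac m2\,\mathbb E\log\det(2\pi e\Sigma),\qquad h(x\mid\mathcal T)\le\frac12\,\mathbb E\log\det(2\pi e\Xi).$$
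It follows that
$$D\ge\mathsf N\exp\Big(-\frac{2I(W;\mathcal T)}{md}-\frac{2I(x;\mathcal T)}d\Big)\ge\mathsf N\,4^{-R}e^{-2q\beta P}\Big(\frac\beta9\Big)^\kappa\Big(1+\frac{2qP}\rho\Big)^{-\rho}.$$
Choose $\beta=\kappa/(\kappa+2qP)$. Then $2q\beta P\le\kappa$, and the claim follows from $9e<25$. ∎
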